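\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\top}}
\DeclareMathOperator{\Sym}{Sym}

\title[Exact code size in $b$-symbol read channels]{Code Size in $b$-symbol Read Channels: Exact Values in the Plotkin Range Outside a Polylogarithmic Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

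\begin{document}

\begin{abstract}
A $b$-symbol read channel returns the overlapping blocks of $b$ consecutive symbols of a stored word. Let $A_b(n,d,q)$ be the largest size of a $q$-ary code of length $n$ and minimum $b$-symbol distance at least $d$. The Plotkin bound applies when $d>(1-q^{-b})n$. For every fixed $q$ and $b$ with $q^b\geq 3$, we determine $A_b(n,d,q)$ exactly for all $d\geq(1-q^{-b})n+C(\ln n)^{45}$, where $C$ depends only on $q$ and $b$. The value is given by the integer form of the Plotkin bound for an alphabet of size $q^b$. The result includes binary symbol-pair codes and the Hamming metric over every alphabet with at least three symbols. It is a counterpart of Levenshtein's theorem for binary codes, and it needs no hypothesis on Hadamard matrices. As a consequence, resolvable $2$-designs with a fixed number $Q\geq3$ of blocks per parallel class, repeated blocks allowed, exist for all admissible parameters that exceed Bose's bound by a polylogarithmic factor. The proof corrects the distances of a random code exactly, by an iterative absorption argument in the operator norm.
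\end{abstract}

\maketitle

\section{Introduction}
Let $A_H(n,d,q)$ denote the largest size of a $q$-ary code of length $n$ and minimum Hamming distance at least $d$. Most of what is known about this function consists of upper and lower bounds that do not meet. The classical exception is the range $d>n/2$ for binary codes. There Plotkin \cite{Plotkin} gave an upper bound, and Levenshtein \cite{Lev} showed that it is the exact value, provided that Hadamard matrices of the required orders exist. Over larger alphabets, codes meeting the Plotkin bound correspond to resolvable block designs \cite{SZ}, and families of them come from generalized Hadamard matrices \cite{MS}.

The symbol-pair metric of Cassuto and Blaum \cite{CB} and the $b$-symbol metric of Yaakobi, Bruck and Siegel \cite{YBS} model storage devices that cannot isolate a single symbol. We write $A_b(n,d,q)$ for the largest code size in the $b$-symbol metric. Bounds for $b=2$ were given in \cite{CL,EGY}. Verma, Patanker and Singh \cite{VPS} treated general $b$, and they obtained several of their bounds from the inequality
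\begin{equation}\label{reduction}
A_b(n,d,q)\leq A_H(n,d,q^b).
\end{equation}
One of these is the Plotkin bound
\begin{equation}\label{plotkin}
A_b(n,d,q)\leq\left\lfloor\frac{d}{d-\theta n}\right\rfloor\qquad\text{for } d>\theta n,\quad \theta=1-q^{-b},
\end{equation}
first proved by Yang, Li and Feng \cite{YLF}. The paper \cite{VPS} ends by asking for codes that meet its bounds. Special families of linear codes meeting the Plotkin or Griesmer bound are given in \cite{YLF,Luo}. The closest general result is due to Kurz \cite{Kurz}, who determined the shortest linear $b$-symbol codes of each fixed dimension for all sufficiently large $d$.

In this paper we determine $A_b(n,d,q)$ for unrestricted codes in almost all of the Plotkin range. Fix $q\geq2$ and $b\geq1$ with $q^b\geq3$. Let $P(M)$ be the number of pairs that lie in a common class when $M$ objects are divided as evenly as possible into $q^b$ classes. We prove (Theorem \ref{main}) that
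\begin{equation}\label{formula}
A_b(n,d,q)=A_H(n,d,q^b)=\max\left\{M:\ nP(M)\leq(n-d)\binom M2\right\}
\end{equation}
whenever $\theta n+C(\ln n)^{45}\leq d\leq n$, where $C=C(q,b)$. There are no divisibility conditions, and $q$ need not be a prime power. The formula covers code sizes up to the order of $n/(\ln n)^{45}$. To our knowledge it is new also for the Hamming metric, that is, for $b=1$ and $q\geq3$. It does not hold for all $d>\theta n$ in general, and it fails when $q^b=2$ (Remark \ref{sharp}). Table \ref{tab} places the result among the earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Codes} & \textbf{Optimal codes known for} & \textbf{Source}\\
\hline
$b=1$, $q=2$ & all $d>\theta n$, given Hadamard matrices & \cite{Lev}\\
\hline
$b=1$, $q\geq3$ & families arising from designs & \cite{SZ,MS}\\
\hline
$b\geq2$, linear & special families & \cite{YLF,Luo}\\
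\hline
$b\geq2$, linear & fixed dimension and large $d$ & \cite{Kurz}\\
\hline
all $q,b$ with $q^b\geq3$ & all $d\geq\theta n+C(\ln n)^{45}$ & \textbf{New}, Theorem \ref{main}\\
\hline
\end{tabular}
\medskip
\caption{Optimal codes of large minimum distance.}
\label{tab}
\end{table}

Equality in \eqref{formula} can force all $\binom M2$ distances to be the same. For fixed $M$ and large $n$, this can be arranged by the method that Wilson \cite{Wilson} and Graver and Jurkat \cite{GJ} used for designs of large index. That method spends separate coordinates on each distance, so it cannot go below length $M^2$. The probabilistic method of Kuperberg, Lovett and Peled \cite{KLP} gives designs whose size is polynomial in the natural lower bound. We need length almost linear in $M$.

We start from a random code and correct many distances with each coordinate. An integer version of the fast Hadamard transform, in the spirit of \cite{CDSY}, writes the matrix of errors as an almost linear number of products $uv\tr$ with entries $0,\pm1$. Each product costs a bounded number of coordinates. This removes the errors between two large parts of the code, but it creates new errors inside the parts. We shrink these by sampling from a slightly biased distribution, and then repeat the process inside each part. The overall scheme is that of iterative absorption \cite{GKLO}.

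Section \ref{pre} contains the definitions and the known results that we use. Section \ref{col} builds $b$-symbol codes from colourings. Sections \ref{int} and \ref{ran} give the lemmas on integer matrices and on random colourings. In Section \ref{exact} we prove \eqref{formula} and derive its consequences.

\section{Preliminaries}\label{pre}
Throughout, $\Sigma$ is an alphabet with $q\geq2$ symbols, $b\geq1$, $Q=q^b\geq3$ and $\theta=1-1/Q$. Constants implied by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$ and $b$. For $M\geq 2$ we put $[M]=\{1,\dots,M\}$ and $L=\lceil\ln M\rceil$.

\begin{definition}[$b$-symbol distance]
Let $n\geq b$. The $i$-th window of $c\in\Sigma^n$ is $(c_i,\dots,c_{i+b-1})\in\Sigma^b$, with indices modulo $n$. The distance $d_b(c,c')$ is the number of $i\in[n]$ at which the windows of $c$ and $c'$ differ.
\end{definition}

If $M=Qk+r$ with $0\leq r<Q$, then $P(M)=r\binom{k+1}2+(Q-r)\binom k2$. For $\theta n<d\leq n$, let $M^*(n,d)$ be the maximum in \eqref{formula}. The following integer form of the Plotkin bound is well known; see for instance \cite{BBKO}.

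\begin{lemma}\label{upper}
Let $\theta n<d\leq n$. Then $A_b(n,d,q)\leq A_H(n,d,Q)\leq M^*(n,d)$, and
$$Q\left\lfloor\frac{d}{Q(d-\theta n)}\right\rfloor\leq M^*(n,d)\leq\left\lfloor\frac d{d-\theta n}\right\rfloor.$$
\end{lemma}
\begin{proof}
Replacing each word by its sequence of windows gives the first inequality. In a $Q$-ary code of size $M$, at least $P(M)$ pairs agree in each coordinate, and each pair agrees at most $n-d$ times. This gives the second. Finally, $P(M)\geq\frac M2(\frac MQ-1)$, with equality when $Q\mid M$, and the inequality $n\frac M2(\frac MQ-1)\leq(n-d)\binom M2$ is equivalent to $M(d-\theta n)\leq d$.
\end{proof}

For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order. A matrix written $O(t)$ has norm $O(t)$. The all-ones vector is $\one$, and the unit vectors are $e_x$. Vectors and matrices indexed by a subset of $[M]$ are extended by zeros. Besides Hoeffding's inequality, we use two standard estimates.

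\begin{lemma}[Matrix Bernstein inequality {\cite[Theorem 1.4]{Tropp}}]\label{bern}
Let $N_i$ be independent positive semidefinite $m\times m$ matrices with $\|N_i\|\leq\kappa$ and $\|\sum\EE N_i\|\leq\mu$. Then
$$\Pr\Big(\big\|\sum(N_i-\EE N_i)\big\|\geq t\Big)\leq 2m\exp\Big(\frac{-t^2}{2\kappa\mu+2\kappa t/3}\Big).$$
In particular, if $m\leq M$, $\kappa=O(s)$, $\mu=O(H)$ and $H\geq sL$, then this norm is $O(\sqrt{sHL})$ with probability at least $1-M^{-10}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4.4.5]{Ver}}]\label{rmt}
An $m\times m$ matrix $B$ whose entries are independent, have mean zero and lie in $[-2,2]$ satisfies $\EE\|B\|^2=O(m)$.
\end{lemma}

\section{From colourings to $b$-symbol codes}\label{col}
We index the codewords by $[M]$. A \emph{colouring} of $S\subseteq[M]$ is a map $f:S\to\ZZ_Q$. It is \emph{balanced} if the sizes of its $Q$ colour classes differ by at most one. Its \emph{agreement matrix} $G(f)$ has entry $1$ at $(x,y)$ if $f(x)=f(y)$, and $0$ otherwise. Two balanced colourings are \emph{adjacent} if one is obtained from the other by choosing two colours and exchanging them at some of the points. In particular, a colouring is adjacent to itself. A \emph{walk} is a sequence of balanced colourings in which consecutive terms are adjacent.

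The windows in one position colour the codewords. Since windows overlap, these colourings cannot be chosen freely. We show that any connected family of colourings can occur, as long as each one is used often enough. Call a permutation $\sigma$ of $\Sigma^b$ a \emph{shift} if, for every $w\in\Sigma^b$, the first $b-1$ symbols of $\sigma(w)$ are the last $b-1$ symbols of $w$.

\begin{lemma}\label{shift}
There is an integer $T_0\geq b$ such that, for each $t\geq T_0-1$, every permutation of $\Sigma^b$ is a product of exactly $t$ shifts.
\end{lemma}
\begin{proof}
Let $\omega$ be the left rotation of $\Sigma^b$, and let $K_j$ be the group of permutations that change only the $j$-th symbol. The shifts form the set $\omega K_1$. Conjugation by $\omega$ permutes the groups $K_j$ cyclically, so $(\omega K_1)^b$ is the product of $K_1,\dots,K_b$ in some order. This set contains the identity, and it contains every transposition of two words that differ in one symbol. These transpositions generate $\Sym(\Sigma^b)$. Hence some power of $\omega K_1$ is the whole group, and so is every higher power.
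\end{proof}

\begin{definition}
A \emph{schedule} is a finite connected graph in which each vertex $v$ carries a balanced colouring $f_v$ of $[M]$ and an integer weight $n_v\geq T_0(\deg v+1)$, and in which neighbours carry adjacent colourings. Its \emph{length} is $\sum n_v$ and its \emph{matrix} is $\sum n_vG(f_v)$.
\end{definition}

\begin{lemma}\label{realize}
If there is a schedule of length $n$ with matrix $W$, then there are words $c_1,\dots,c_M\in\Sigma^n$ with $d_b(c_x,c_y)=n-W_{xy}$ for all $x,y$.
\end{lemma}
\begin{proof}
Going around a spanning tree gives a cyclic tour that visits each vertex $v$ at least once and at most $\deg v+1$ times. Share the $n_v$ positions among these visits, at least $T_0$ to each. In a position belonging to $v$, the window of $c_x$ will be $\varphi(f_v(x))$, where $\varphi:\ZZ_Q\to\Sigma^b$ is a bijection depending on the position. We need to choose these bijections so that consecutive windows overlap correctly.

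Suppose that the tour passes from $f$ to $g$ by exchanging the colours $a$ and $a'$ at some points. In the last position of $f$, take any $\varphi$ for which $\varphi(a)$ and $\varphi(a')$ have the same last $b-1$ symbols. In the first position of $g$, take $\omega\varphi$. These windows overlap correctly. Within a visit, the first and last bijections are now fixed, and Lemma \ref{shift} joins them by the required number of shifts. The first symbols of the windows form the words $c_x$.
\end{proof}

The next identity is the means of making exact corrections. It uses three colours.

\begin{lemma}\label{product}
Let $U,V\subseteq[M]$ be disjoint. Let $g,g'$ be colourings of $U$ that differ by exchanging $0$ and $1$ at some points, and let $h,h'$ be colourings of $V$ that differ by exchanging $0$ and $2$ at some points. Put $u=\one_{g=0}-\one_{g'=0}$ and $v=\one_{h=0}-\one_{h'=0}$. Fix the colours of the remaining points, and write $(g,h)$ for the combined colouring. Then
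$$G(g,h)+G(g',h')-G(g,h')-G(g',h)=uv\tr+vu\tr.$$
\end{lemma}
\begin{proof}
All entries outside $U\times V$ and $V\times U$ cancel. On $U\times V$ the left side is $\sum_a(\one_{g=a}-\one_{g'=a})(\one_{h=a}-\one_{h'=a})\tr$, and only $a=0$ contributes.
\end{proof}

For distinct points $x,x',y,y'$, let $[x,x';y,y']$ be the matrix $uv\tr+vu\tr$ with $u=e_x-e_{x'}$ and $v=e_y-e_{y'}$. We call it a \emph{trade}. The negative of a trade is a trade. A colouring $f$ \emph{hosts} this trade if $f(x)=f(y)$ and the colours $f(x),f(x'),f(y')$ are distinct. In that case, with the transpositions $\sigma=(x\,x')$ and $\tau=(y\,y')$, Lemma \ref{product} gives
\begin{equation}\label{trade}
G(f)+G(f\sigma\tau)-G(f\sigma)-G(f\tau)=[x,x';y,y'].
\end{equation}

\section{Decompositions of integer matrices}\label{int}
Let $\cZ(S)$ be the group of symmetric integer matrices supported on $S\times S$ that have zero diagonal and zero row sums. The first lemma is the simplest case of the description of null designs in \cite{GJ}.

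\begin{lemma}\label{trades}
If $|S|\geq4$, then every $E\in\cZ(S)$ is a sum of at most $2\sum_{x,y}|E_{xy}|$ trades on points of $S$.
\end{lemma}
\begin{proof}
Name three of the points $1,2,3$, and let $x,y$ range over the others. Clear each entry $(x,y)$ with multiples of $[x,1;y,2]$. Then clear $(x,2)$ with $[x,3;2,1]$, and clear $(x,3)$ with $[x,2;3,1]$. The number of trades used is within the stated bound. The row sums are still zero. So the entries $(x,1)$ vanish, and then so do the entries on $\{1,2,3\}$.
\end{proof}

\begin{lemma}\label{rowsums}
Let $m\geq3$ and $\rho\in\mathbb R^m$. There is a real symmetric matrix $N$ with zero diagonal, $N\one=\rho$ and $\|N\|=O(\|\rho\|_2/\sqrt m)$. If $\rho$ is an integer vector with even sum, there is such an integer matrix of norm $O(\|\rho\|_2/\sqrt m+m)$.
\end{lemma}
\begin{proof}
Solve $((m-2)I+\one\one\tr)\eta=\rho$, and put $N_{xy}=\eta_x+\eta_y$ for $x\neq y$. Then $N\one=\rho$, $\|\eta\|_2\leq\|\rho\|_2/(m-2)$ and $\|N\|\leq4\sqrt m\|\eta\|_2$.

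Now let $\rho$ be integral with even sum. By the integrality of network flows, the entries of $N$ can be rounded up or down without changing any row or column sum. Average the result with its transpose. The non-integer entries now form a graph. Its degrees are even because $\rho$ is integral, and its number of edges is even because the sum of $\rho$ is even. Join its nontrivial components in a chain by doubled edges, and add $\frac12$ and $-\frac12$ alternately along an Euler tour. This keeps the row sums and gives a symmetric integer matrix whose entries are within $2$ of those of $N$.
\end{proof}

\begin{lemma}\label{split}
Let $S=X\sqcup Y\sqcup Z$ with $|Z|\geq3$, and let $E\in\cZ(S)$ vanish on $X\times Y$. Then $E=E_1+E_2$, where $E_1\in\cZ(X\cup Z)$ and $E_2\in\cZ(Y\cup Z)$ both have norm $O(\|E\|\sqrt{|S|/|Z|}+|Z|)$.
\end{lemma}
\begin{proof}
Let $E'$ consist of the entries of $E$ that have at least one index in $X$. Then $\|E'\|\leq2\|E\|$. The vector $\rho=E'\one$ is supported on $Z$, has even sum, and satisfies $\|\rho\|_2\leq2\|E\|\sqrt{|S|}$. Take an integer matrix $N$ on $Z$ from Lemma \ref{rowsums}, and put $E_1=E'-N$.
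\end{proof}

The following factorization is the reason why an almost linear length suffices.

\begin{lemma}\label{factor}
Let $2\leq z\leq M$, and let $E$ be an integer matrix with at most $z$ rows, at most $z$ columns and $\|E\|\leq\Delta$. Then $E=\sum_{i=1}^hu_iv_i\tr$ for vectors with entries in $\{0,\pm1\}$ such that
$$h,\quad \Big\|\sum u_iu_i\tr\Big\|,\quad \Big\|\sum v_iv_i\tr\Big\|\quad\text{are all}\quad O(\Delta\sqrt L+zL).$$
\end{lemma}
\begin{proof}
Pad $E$ with zeros to order $m=2^k<2z$. Let $K=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, and put
$$P_j=K^{\otimes j}\otimes I_{2^{k-j}},\qquad K_j=I_{2^j}\otimes K\otimes I_{2^{k-j-1}}.$$
Then $P_{j+1}=P_jK_j$, and $2^{-j/2}P_j$ is orthogonal. The columns of $E$ have length at most $\Delta$, and the entries of $P_k^{-1}$ are $\pm1/m$. By Hoeffding's inequality, there is a diagonal sign matrix $D$ such that all entries of $P_k^{-1}DE$ are $O(\Delta\sqrt L/m)$.

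We define integer matrices $E_0=DE,E_1,\dots,E_k$. The matrix $K_j$ acts on $m/2$ disjoint pairs of coordinates, and an integer vector lies in $K_j\ZZ^m$ exactly when its two entries in each pair have the same parity. For each column of $E_j$ and each pair in which this fails, put $\pm1$ in the first coordinate of the pair. Put zeros elsewhere, and call the resulting matrix $B_j$. For any choice of the signs, $E_j=B_j+K_jE_{j+1}$ with $E_{j+1}$ integral. By Lemma \ref{rmt} we can choose them so that $\|B_j\|=O(\sqrt m)$. Thus
\begin{equation}\label{fft}
DE=\sum_{j<k}P_jB_j+P_kE_k.
\end{equation}

It follows that $\|E_k\|=O((\Delta+m)/\sqrt m)$. Each row of $P_k^{-1}P_j$ has $\ell_1$-norm $1$, so the entries of $E_k$ are $O(\Delta\sqrt L/m+k)$. Choose an integer $\beta=O(\Delta\sqrt L/m+k)$ that is at least $\Delta/m+1$ and bounds the absolute values of these entries. For each entry $e$ of $E_k$ independently, choose $|e|$ indices $i\in[\beta]$ uniformly at random, and put the sign of $e$ in that position of a matrix $B'_i$. Put zeros elsewhere. Then $E_k=\sum_iB_i'$, and each $B_i'$ has independent entries in $\{0,\pm1\}$ and mean $E_k/\beta$. This mean has norm $O(\sqrt m)$. By Lemma \ref{rmt}, some outcome has $\sum_i\|B_i'\|^2=O(\beta m)$.

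Now \eqref{fft} writes $E$ as a sum of $k+\beta$ products $(DP_j)B_j$ and $(DP_k)B_i'$ of matrices with entries in $\{0,\pm1\}$. Take the columns of the left factors as the $u_i$ and the rows of the right factors as the $v_i$. There are $m(k+\beta)$ of each. The two norms in the statement are at most the sums of the squared norms of the left and of the right factors, and both sums are $O(m(k+\beta))$.
\end{proof}

\section{Random balanced colourings}\label{ran}
In this section $S\subseteq[M]$ has size $s\geq4Q$. \emph{Uniform} means uniformly distributed over the balanced colourings of $S$. For a colouring $f$ of $S$, put
$$\xi_a(f)=\one_{f=a}-\frac1Q\one_S,\qquad \Gamma(f)=\sum_{a\in\ZZ_Q}\xi_a(f)\xi_a(f)\tr=G(f)-\frac1Q\one_S\one_S\tr.$$
The matrix $\Gamma(f)$ is positive semidefinite and has norm at most $s$. Let $\overline G_S$ and $\overline\Gamma_S$ be the means of $G(f)$ and $\Gamma(f)$ for uniform $f$. We omit the subscript when $S=[M]$.

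\begin{lemma}\label{sym}
Let $\xi$ be a random vector in $[-1,1]^S$ whose law is invariant under the permutations that preserve each part of a given partition of $S$. Let $\widetilde\xi$ be obtained by averaging $\xi$ over each part. Then $\EE\,\xi\xi\tr\preceq\EE\,\widetilde\xi\,\widetilde\xi\tr+2I$.
\end{lemma}
\begin{proof}
Put $\zeta=\xi-\widetilde\xi$. By invariance, $\EE\,\zeta\widetilde\xi\tr=0$ and $\EE\,\zeta\zeta\tr$ is block diagonal. On a part of size $m\geq2$, its block is a multiple of the projection onto the vectors of sum zero. The trace of this block is at most $m$, so the multiple is at most $m/(m-1)\leq2$.
\end{proof}

If there are $O(1)$ parts and $\xi$ has sum $O(1)$ on each, then $\|\widetilde\xi\|_2=O(1)$. In particular, $\|\overline\Gamma_S\|=O(1)$.

Any two balanced colourings $f,g$ are joined by a walk of exactly $R=Q^3$ steps. Indeed, after fewer than $Q$ exchanges of whole classes, the class sizes agree. The numbers $|f^{-1}(a)\cap g^{-1}(a')|$, $a\neq a'$, then form a circulation on the colours. This is a sum of at most $Q(Q-1)$ cycles with integer weights, and each cycle is carried out by fewer than $Q$ exchanges between sets of equal size. A \emph{bridge} between $f$ and $g$ is a walk chosen uniformly among all walks of $R$ steps that join them.

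\begin{lemma}\label{bridge}
Fix a balanced colouring $f$ of $S$ and an index $i$. Let $g$ be the $i$-th term of a bridge between $f$ and a uniform colouring. There are $\alpha,\alpha'\in[-1,1]$, independent of $f$, such that
\begin{enumerate}[(i)]
\item $\EE\,\Gamma(g)\preceq O(1)(\Gamma(f)+I)$;
\item $\EE\,G(g)\one-\overline G_S\one=\alpha'(G(f)\one-\overline G_S\one)$;
\item if $Q\mid s$, then $\EE\,\Gamma(g)-\overline\Gamma_S=\alpha(\Gamma(f)-\overline\Gamma_S)$.
\end{enumerate}
If $f$ is itself uniform and independent of the other end, then $g$ is uniform.
\end{lemma}
\begin{proof}
The construction commutes with the group $\Sym(S)\times\Sym(\ZZ_Q)$, which is transitive on balanced colourings. This gives the last assertion.

For (i), apply Lemma \ref{sym} to $\xi_a(g)$ and the colour classes of $f$. The averaged vector has the form $\sum_c\mu_c\xi_c(f)+\mu\one_S$ with $|\mu_c|\leq1$. Its entries have sum $O(1)$, as do those of each $\xi_c(f)$. Hence $\mu=O(1/s)$, and (i) follows from the Cauchy--Schwarz inequality.

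The entry of $G(f)\one$ at $x$ is the size of the class of $x$, which takes at most two consecutive values. The stabilizer of $f$ is transitive on the points with each value. So $\EE\,G(g)\one$ is $\alpha'G(f)\one$ plus a constant vector, where $\alpha'$ is a difference of two probabilities (or $0$ if $Q\mid s$). If $Q\mid s$, the stabilizer is also transitive on the pairs of equal colour and on the pairs of different colours. So off the diagonal, $\EE\,G(g)$ is $\alpha G(f)$ plus a constant, where $\alpha$ is again a difference of two probabilities. Averaging over uniform $f$ identifies the constants, and gives (ii) and (iii).
\end{proof}

A \emph{switch} on $S$ is a vector in $\{0,\pm1\}^S$ that has sum zero and at least $2Q$ zero entries.

\begin{lemma}\label{switch}
Let $Q\mid s$, and let $u$ be a switch on $S$. There are random balanced colourings $g$ and $g^{(a)}$, $a\in\ZZ_Q$, of $S$ such that $g^{(a)}$ differs from $g$ by exchanging $a$ and $a+1$ at some points,
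$$u=\sum_a\big(\one_{g=a}-\one_{g^{(a)}=a}\big),$$
and each of $\EE\,\Gamma(g)$ and $\EE\,\Gamma(g^{(a)})$ is $\preceq O(1)(uu\tr+I)$.
\end{lemma}
\begin{proof}
Let $S_+,S_-,S_0$ be the sets on which $u$ is $1,-1,0$. Write $|S_+|=\sum_ap_a$ with the integers $p_a$ as equal as possible. Since $|S_0|\geq2Q$, we have $p_a+p_{a-1}\leq s/Q$. Choose $g$ uniformly among the colourings that use each colour $a$ exactly $p_a$ times on $S_+$, $p_{a-1}$ times on $S_-$, and $s/Q-p_a-p_{a-1}$ times on $S_0$. To obtain $g^{(a)}$, exchange the colours of the sets $S_+\cap g^{-1}(a)$ and $S_-\cap g^{-1}(a+1)$, which both have size $p_a$. The formula for $u$ follows.

Now apply Lemma \ref{sym} to the partition $S_+,S_-,S_0$. The average of $\xi_c(g)$ has length $O(1)$. The average of $\xi_c(g^{(a)})$ differs from it by $tu$ for some $|t|\leq1$.
\end{proof}

The last lemma moves the mean of $\Gamma$ in any prescribed direction.

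\begin{lemma}\label{tilt}
Let $M$ be sufficiently large. Let $F$ be a real symmetric matrix on $S$ with zero diagonal, zero row sums and $\|F\|\leq1/L$. There is a random pair $(f,g)$ of adjacent balanced colourings of $S$ such that $f$ is uniform, $G(g)\one=G(f)\one$, and
$$\EE\,\Gamma(g)=\overline\Gamma_S+F+O(\|F\|^2+M^{-10}).$$
\end{lemma}
\begin{proof}
Let $f$ be uniform. As $Q\geq3$, there are two colours whose classes have equal size; take the first such pair of colours. Put $k=\lfloor s/(2Q)\rfloor$. Choose uniformly a sequence of $2k$ disjoint pairs $(x,x')$, with $x$ in the first class and $x'$ in the second. Let $D_1$ and $D_2$ be the matrices whose columns are the vectors $e_x-e_{x'}$ for the first and the last $k$ pairs. For $\varepsilon_1,\varepsilon_2\in\{\pm1\}^k$, obtain $g$ by exchanging the colours in each pair that has sign $-1$. Then $G(g)\one=G(f)\one$, and
$$G(g)=G_0+\tfrac12ww\tr,\qquad w=w_0+D_1\varepsilon_1+D_2\varepsilon_2,$$
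where $G_0$ and $w_0$ do not depend on the signs. If all signs are uniform and independent, then $g$ is uniform.

Instead, put
$$\gamma=\frac{s(s-3)}{4k^2}=O(1),\qquad \Phi=\gamma D_2\tr FD_1.$$
Choose $\varepsilon_1$ uniformly. Then choose the entries of $\varepsilon_2$ independently, with means given by $\Phi\varepsilon_1$ truncated to $[-1,1]$. We still have $\EE\,\varepsilon_1=\EE\,\varepsilon_2=0$. Since $\|\Phi\|=O(1/L)$, Hoeffding's inequality shows that truncation occurs with probability at most $2M\exp(-\Omega(L^2))$. Its effect on $\EE\,ww\tr$ is therefore $O(M^{-10})$. Apart from this effect, $\EE\,\varepsilon_2\varepsilon_1\tr=\Phi$, and $\EE\,\varepsilon_2\varepsilon_2\tr-I$ is the off-diagonal part of $\Phi\Phi\tr$. So, given $f$ and the pairs, the bias changes the mean of $G(g)$ by
\begin{equation}\label{first}
\tfrac\gamma2\big(D_2D_2\tr FD_1D_1\tr+D_1D_1\tr FD_2D_2\tr\big)+O(\|F\|^2+M^{-10}).
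\end{equation}

It remains to average over the pairs. A pair from each half gives a uniformly random quadruple of distinct points. Since $F$ has zero diagonal and zero row sums, for $x\neq y$ we have
$$\sum_{x',y'}(F_{xy}-F_{x'y}-F_{xy'}+F_{x'y'})=\big((s-2)(s-3)+2(s-3)+2\big)F_{xy},$$
where the sum is over distinct $x',y'\in S\setminus\{x,y\}$. The right side is $(s-1)(s-2)F_{xy}$. Hence
$$\EE\,D_2D_2\tr FD_1D_1\tr=\frac{4k^2(s-1)(s-2)}{s(s-1)(s-2)(s-3)}F=\frac F\gamma,$$
and the main term of \eqref{first} has mean $F$.
\end{proof}

\section{Exact code size for $b$-symbol distance}\label{exact}
The matrix $n\overline G$ has diagonal entries $n$, and its other entries are $nP(M)/\binom M2$. Call a symmetric integer matrix $W$ \emph{admissible for $n$} if $W-n\overline G$ has zero diagonal, its entries sum to zero, all its entries and row sums lie in $[-2,2]$, and its row sums are zero when $Q\mid M$.

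\begin{proposition}\label{core}
Let $M$ be sufficiently large in terms of $q$ and $b$, and let $ML^{45}\leq n\leq2ML^{45}$. Let $W$ be admissible for $n$, and let $f^*$ be a balanced colouring of $[M]$. Then there is a schedule of length $n$ with matrix $W$ that has a vertex $v$ with $f_v=f^*$ and $n_v\geq T_0(\deg v+3)$.
\end{proposition}
\begin{proof}
We build a random schedule of length $n$ and then modify it. At each stage, the \emph{error} $E$ is the matrix of the current schedule minus $W$. It is a symmetric integer matrix with zero diagonal, and its entries sum to zero.

\medskip\noindent\textbf{Step 1: a tree of blocks.}
The root block is $[M]$. A block $S$ of size $s\leq L^2$ is a leaf. If $s>L^2$, put $z=\lceil s/L\rceil$, and write $S=X\sqcup Y\sqcup Z$, where $|Z|=4z$ and the sizes of $X$ and $Y$ differ by at most one. Choose disjoint sets $Z_1,Z_2\subseteq Z$, with sizes between $z+2Q$ and $z+3Q$, such that
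$$U_S=X\cup Z_1\qquad\text{and}\qquad V_S=Y\cup Z_2$$
have sizes divisible by $Q$. The two children of $S$ are $X\cup Z$ and $Y\cup Z$, each enlarged by fewer than $Q$ points of $S$ so that its size is divisible by $Q$.

A child has size between $s/2$ and $(1+10/L)s/2$. So the tree has $O(L)$ levels, the sizes on one level sum to $O(M)$, and the sizes of all blocks sum to $O(ML)$.

\medskip\noindent\textbf{Step 2: stations.}
All vertices start with weight $T=T_0(Q^2+10)+Q^2$, apart from one whose weight is larger. All degrees will be at most $Q^2+3$, and no weight will change by more than $Q^2$. So the conditions on the weights hold throughout. Put $\ell=4R$.

A \emph{frame} is a pair $(U,V)$ of disjoint subsets of $[M]$ with sizes divisible by $Q$; the set $V$ may be empty. A \emph{special station} with this frame has a \emph{base} $f$, chosen uniformly among the balanced colourings of $[M]$ that are also balanced on $U$ and on $V$. It has two \emph{tracks}, which are walks $g_1,\dots,g_\ell$ on $U$ and $h_1,\dots,h_\ell$ on $V$ starting at $f|_U$ and $f|_V$. Initially both tracks are constant.

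The vertices of the station are the tuples $(i,j,\sigma,\tau)$ with $i,j\in[\ell]$ and $\sigma,\tau\in\Sym(\ZZ_Q)$. Such a vertex carries the colouring that is $\sigma g_i$ on $U$, $\tau h_j$ on $V$, and $f$ elsewhere. An edge changes $i$ or $j$ by one, or multiplies $\sigma$ or $\tau$ on the left by a transposition. Because we sum over $\sigma$ and $\tau$, the tracks affect only the entries in $U\times U$ and $V\times V$. Replacing the constant track on $U$ by $g_1,\dots,g_\ell$ adds to $E$ the matrix
\begin{equation}\label{track}
\nu\sum_{i=1}^\ell\big(\Gamma(g_i)-\Gamma(f|_U)\big)\in\cZ(U),\qquad \nu=T\ell(Q!)^2,
\end{equation}
and likewise for $V$. We use the following groups of special stations. Here $H$ is the number of stations in the group and $s$ is the size of the block, with $s=M$ in (a).
\begin{enumerate}[(a)]
\item Three groups with $H=ML^{23}$ and frames $(U_j,\emptyset)$, $j=1,2,3$. The complements of $U_1,U_2,U_3$ are disjoint and have at least $M/4$ points each.
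\item For each block $S$ that is not a leaf, a group with $H=sL^{27}$ and frame $(U_S,V_S)$.
\item For each block $S$ other than the root, a group with $H=sL^{33}$ and frame $(S,\emptyset)$.
\end{enumerate}
There are $O(ML^{34})$ special stations, and each frame misses at least $M/L$ points.

An \emph{ordinary station} is labelled by a leaf and a trade $[x,x';y,y']$ on that leaf. It has five vertices. They carry a pair $(f,g)$ from Lemma \ref{tilt} for the set $[M]$, with a matrix $F$ chosen in Step 3, and the three other colourings in \eqref{trade}. The four colourings in \eqref{trade} form a cycle, and $g$ is joined to the base $f$. The $O(ML^7)$ possible labels are used as evenly as possible.

Put all stations in a row, and take uniform colourings $k_0,k_1,\dots$ of $[M]$. Join the base of the $i$-th station by bridges to new vertices carrying $k_{i-1}$ and $k_i$, and join the two copies of each $k_i$ by an edge. All these random choices are made independently. Finally, join $k_0$ to $f^*$ by a walk of $R$ steps. We take as many ordinary stations as fit into length $n$, and add the remaining $O(1)$ units of weight to the vertex carrying $f^*$. The number $N_0$ of ordinary stations is $\Omega(n)$.

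\medskip\noindent\textbf{Step 3: a first approximation.}
Let $B$ be the sum of $T(\EE\,\Gamma(f_v)-\overline\Gamma)$ over the vertices of the special stations and their bridges. Every vertex of a special station has the same law as its base. By Lemmas \ref{sym} and \ref{bridge}(i), each summand has norm $O(1)$, so $\|B\|=O(ML^{34})$.

For the base of a special station, the expected size of the class of any point is $M/Q+O(L/M)$, because the frame misses at least $M/L$ points. The same holds for a uniform colouring. By Lemma \ref{bridge}(ii), every row sum of $B$ is therefore $O(L^{35})$. Lemma \ref{rowsums} gives a real symmetric matrix $N$ of norm $O(L^{35})$ with zero diagonal and the same row sums as $B$. We take
$$F=-\frac{B-N}{TN_0},\qquad\text{so that}\quad\|F\|=O(L^{-11}).$$

In the ordinary stations and their bridges, every colouring other than $g$ is uniform. By Lemma \ref{tilt},
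$$\|\EE E\|=O(n\|F\|^2+L^{35}+M)=O(ML^{23}),$$
and the row sums of $\EE E$ are $O(L^{35})$.

Consider the sum of $T\,\Gamma(f_v)$ over one station and its two bridges. It has norm $O(M)$, its mean has norm $O(1)$, and its row sums are $O(1)$. These sums are independent for the stations in odd places, and also for those in even places. Apply Lemma \ref{bern} and Hoeffding's inequality, and take a union bound. With positive probability, all of the following hold.
\begin{enumerate}[(A)]
\item $\|E\|=O(ML^{23}+\sqrt{MnL})=O(ML^{23})$.
\item Every row sum of $E$ is $O(\sqrt{nL})=O(\sqrt M L^{23})$.
\item For each group, with bases $f_1,\dots,f_H$, and each nonempty set $U$ of its frame,
$$\Big\|\sum_{i=1}^H\big(\Gamma(f_i|_U)-\overline\Gamma_U\big)\Big\|=O(\sqrt{sHL}).$$
For the groups (a), this also holds with $[M]\setminus U$ in place of $U$. In each case $\sum_i\Gamma(f_i|_U)$ has norm $O(H)$.
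\item For each label, there are $\Omega(L^{38})$ ordinary stations with that label whose base hosts its trade.
\end{enumerate}
For (C) we used that the restrictions $f_i|_U$ are independent and uniform. For (D) we used that a uniform colouring hosts a given trade with probability $\Omega(1)$. Fix such an outcome. All later random choices are fresh.

We shall use one operation twice. Let $U$ be a nonempty set in the frame of a group, and let $u_1,\dots,u_H$ be switches on $U$ with $\|\sum u_iu_i\tr\|=O(H)$. To \emph{load} them, choose the track on $U$ of the $i$-th station as follows. It runs along a bridge from $f_i|_U$ to a uniform colouring, and then along a bridge to the colouring $g$ that Lemma \ref{switch} gives for $u_i$. It then visits each $g^{(a)}$, returning to $g$ each time, and stays at $g$ for the remaining steps. By Lemmas \ref{bridge}(i) and \ref{switch}, the mean of $\Gamma$ at each term of this track is
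$$\preceq O(1)\big(\Gamma(f_i|_U)+u_iu_i\tr+I\big).$$
By (C) and Lemma \ref{bern}, the tracks can be chosen so that the sum of $\Gamma$ over all their terms has norm $O(H)$. By \eqref{track}, loading then adds to $E$ an element of $\cZ(U)$ of norm $O(H)$.

\medskip\noindent\textbf{Step 4: the row sums.}
Let $\rho=E\one$. If $Q\mid M$, then $\rho=0$ and we skip this step. Otherwise, pair the positive units of $\rho$ with its negative units. Each pair lies in one of $U_1,U_2,U_3$. Thus $\rho=\rho_1+\rho_2+\rho_3$, where $\rho_j$ is an integer vector on $U_j$ with sum zero that satisfies the bound in (B).

Let $H=ML^{23}$. List the positive units of $\rho_j$ point by point, and deal them cyclically to vectors $u_1,\dots,u_H$. Do the same with the negative units. Each $u_i$ is then a switch on $U_j$ with $O(\sqrt M)$ nonzero entries, and $\sum u_i=\rho_j$. The absolute row sums of $\sum u_iu_i\tr$ are $O(\sqrt ML^{23}\cdot\sqrt M)$, so its norm is $O(H)$. Load these switches into the $j$-th group in (a).

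All colourings in one station have the same class sizes, and two different sizes occur. For the $i$-th station and each $a\in\ZZ_Q$, choose $\sigma$ so that the class of colour $\sigma(a)$ is larger than the class of colour $\sigma(a+1)$. Move one unit of weight from a vertex carrying $\sigma g$ on $U_j$ to a vertex carrying $\sigma g^{(a)}$. By Lemma \ref{switch}, these $Q$ moves subtract $u_i$ from the vector of row sums.

Every colouring $f'$ of $[M]$ satisfies $\Gamma(f')\preceq2\Gamma(f'|_{U_j})+2\Gamma(f'|_{[M]\setminus U_j})$. So by (C) and the choice of the tracks, all the moves together change $E$ by $O(H)$. After doing this for $j=1,2,3$, we have $E\in\cZ([M])$ and $\|E\|=O(ML^{23})$. In particular, $\|E\|\leq ML^{24}$.

\medskip\noindent\textbf{Step 5: from a block to its children.}
We keep $E$ written as a sum of matrices $E_S$, one for each block that is waiting to be treated, with
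\begin{equation}\label{inv}
E_S\in\cZ(S),\qquad\|E_S\|\leq|S|L^{24}.
\end{equation}
At first only the root is waiting. Let $S$ be a waiting block that is not a leaf, with the notation of Step 1. We replace $S$ by its children in two stages.

First we clear the entries of $E_S$ in $X\times Y$. Cut each of $X$ and $Y$ into at most $L$ pieces of size at most $z$. For each piece of $X$ fix an injection into $Z_1$, and for each piece of $Y$ fix an injection into $Z_2$. For each pair of pieces, apply Lemma \ref{factor} to the corresponding submatrix of $-E_S$. Extend each resulting vector by placing its negative on the image of its piece. The extended vectors are switches $u_i$ on $U_S$ and $v_i$ on $V_S$, and
$$\sum_iu_iv_i\tr=-E_S\quad\text{on }X\times Y.$$
The number of terms and the norms of $\sum u_iu_i\tr$ and $\sum v_iv_i\tr$ are $O(L^2\cdot sL^{24}\sqrt L)$. This is at most $H=sL^{27}$. Pad the lists with zero vectors, and load them into the two tracks of the group (b) of $S$.

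Consider the $i$-th station. Let $g,g^{(a)}$ and $h,h^{(a)}$ be the colourings that belong to $u_i$ and $v_i$. For each pair $a,a'\in\ZZ_Q$, choose $\sigma$ taking $(a,a+1)$ to $(0,1)$ and $\tau$ taking $(a',a'+1)$ to $(0,2)$. Change four weights by $\pm1$ according to Lemma \ref{product}, applied to $\sigma g,\sigma g^{(a)}$ and $\tau h,\tau h^{(a')}$. Summed over $a$ and $a'$, these changes add $u_iv_i\tr+v_iu_i\tr$ to the error, and they preserve the length.

Add all the changes made so far in this step to $E_S$. The result lies in $\cZ(S)$ and has norm $O(H)$. It vanishes on $X\times Y$, since loading does not affect these entries. By Lemma \ref{split}, it is a sum of two matrices $E_{S'}\in\cZ(S')$, one for each child $S'$, of norm $O(H\sqrt L)$. Writing $s'=|S'|\geq s/2$, we get $\|E_{S'}\|\leq s'L^{28}$.

Next we reduce this norm, using the $H'=s'L^{33}$ stations of the group (c) of $S'$. In each of them, let the track run along a bridge from $f_i|_{S'}$ to a uniform colouring, then along a bridge to a colouring $g$, and then stay at $g$. By Lemma \ref{bridge}(iii), the conditional mean of \eqref{track} given $g$ is
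$$\alpha_1\big(\Gamma(f_i|_{S'})-\overline\Gamma_{S'}\big)+\alpha_2\big(\Gamma(g)-\overline\Gamma_{S'}\big),$$
where $\alpha_1$ and $\alpha_2$ are $O(1)$ and do not depend on $i$ or $g$. The track has $2R$ terms equal to $g$ at its end, and the second bridge has $R-1$ inner terms, so $\alpha_2\geq1$. For each station independently, draw $g$ from Lemma \ref{tilt} for the set $S'$ and the matrix $-E_{S'}/(\alpha_2H')$, whose norm is at most $L^{-5}$. The total change lies in $\cZ(S')$. By (C) and Lemmas \ref{bern} and \ref{tilt}, with positive probability it equals
$$-E_{S'}+O\big(H'L^{-10}+\sqrt{s'H'L}\big)=-E_{S'}+O(s'L^{23}).$$
Adding it to $E_{S'}$ gives \eqref{inv} for $S'$. The implied constants are the same for all blocks, so a single lower bound on $M$ serves for the whole tree.

\medskip\noindent\textbf{Step 6: the leaves.}
In the end only leaves are waiting. For a leaf $S$ we have $|S|\leq L^2$, so by \eqref{inv} the absolute values of the entries of $E_S$ sum to at most $L^{30}$. By Lemma \ref{trades}, $-E_S$ is a sum of at most $2L^{30}$ trades. By (D), each of them can be given its own ordinary station, labelled by $S$, whose base hosts it. Changing four weights in each of these stations according to \eqref{trade} makes $E=0$.
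\end{proof}

\begin{theorem}[Nearly equidistant codes]\label{equi}
Let $q^b\geq3$. There is a constant $C=C(q,b)$ such that, for all $M\geq2$ and $n\geq CM(\ln M)^{45}$, there are $M$ words in $\Sigma^n$ whose pairwise $b$-symbol distances all equal $\lfloor\delta\rfloor$ or $\lceil\delta\rceil$, where
$$\delta=n-nP(M)\Big/\binom M2.$$
\end{theorem}
\begin{proof}
If $M\leq Q$, use a schedule with one vertex. Let $M>Q$. For any $n$, put $\lambda=\lfloor nP(M)/\binom M2\rfloor$. Take a simple graph on $[M]$ with $nP(M)-\lambda\binom M2$ edges whose degrees differ by at most one. Let $W_n$ have entries $n$ on the diagonal, $\lambda+1$ on the edges, and $\lambda$ elsewhere. Its entries and row sums differ from those of $n\overline G$ by less than $1$. If $Q\mid M$, the row sums of $n\overline G$ are integers, so the two matrices have equal row sums. By Lemma \ref{realize}, it suffices to find a schedule of length $n$ with matrix $W_n$.

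Suppose that $M$ is large enough for Proposition \ref{core}, and let $n\geq n_0=ML^{45}$. Write $n=n'+tn_0$ with $n_0\leq n'<2n_0$. Then
$$W_n=W_{n'}+\sum_{i=1}^t\big(W_{n'+in_0}-W_{n'+(i-1)n_0}\big).$$
The first term is admissible for $n'$, and the others are admissible for $n_0$. Apply Proposition \ref{core} to each term with the same $f^*$, and join the distinguished vertices in a path.

Finitely many values of $M$ remain, and for each it suffices to treat large $n$. Take the connected graph of all balanced colourings, and spread the weight $n$ over it as evenly as possible. The error is bounded in terms of $M$. If $Q\mid M$, its row sums are zero. If not, let $x$ lie in a larger class of $f$ than $y$. Moving a unit of weight from $f$ to $f\circ(x\,y)$ changes the row sums by $e_y-e_x$, and boundedly many such moves make them zero. Since $M>Q\geq3$, every trade has a balanced host. So Lemma \ref{trades} and \eqref{trade} remove the error by bounded changes of the weights. For large $n$, the weights stay large enough.
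\end{proof}

\begin{theorem}[Exact code size]\label{main}
Let $q\geq2$ and $b\geq1$ be integers with $q^b\geq3$. There is a constant $C=C(q,b)$ such that, for all integers $n\geq\max\{2,b\}$ and $d$ with
$$(1-q^{-b})n+C(\ln n)^{45}\leq d\leq n,$$
we have
$$A_b(n,d,q)=A_H(n,d,q^b)=\max\left\{M:\ nP(M)\leq(n-d)\binom M2\right\}.$$
\end{theorem}
\begin{proof}
Take $C\geq(\ln2)^{-45}$ as in Theorem \ref{equi}, and let $M=M^*(n,d)$. Then $M\geq Q$, and by Lemma \ref{upper}, $M\leq n/(C(\ln n)^{45})\leq n$. Hence $n\geq CM(\ln M)^{45}$, and Theorem \ref{equi} applies. The definition of $M^*(n,d)$ says that $\delta\geq d$, so $\lfloor\delta\rfloor\geq d$. Thus $A_b(n,d,q)\geq M$, and Lemma \ref{upper} gives the reverse inequalities.
\end{proof}

With the last part of Lemma \ref{upper}, we obtain the following.

\begin{corollary}[Codes attaining the Plotkin bound]
Under the hypotheses of Theorem \ref{main}, the Plotkin bound \eqref{plotkin} exceeds $A_b(n,d,q)$ by at most $q^b-1$. It is attained whenever its value is divisible by $q^b$.
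\end{corollary}

A resolvable $2$-$(M,k,\lambda)$ design is a list of partitions of $[M]$ into blocks of size $k$, called parallel classes, such that every pair of points lies in exactly $\lambda$ blocks. We allow repeated blocks. The number of parallel classes must be $n=\lambda(M-1)/(k-1)$. For $M=Qk$, Bose's inequality \cite{Bose} requires $n\geq(M-1)/(Q-1)$.

\begin{corollary}[Resolvable designs]
For each $Q\geq3$ there is a constant $C$ with the following property. Let $M=Qk$ with $k\geq2$, and let $\lambda$ be a positive integer. If $n=\lambda(M-1)/(k-1)$ is an integer and $n\geq CM(\ln M)^{45}$, then a resolvable $2$-$(M,k,\lambda)$ design exists.
\end{corollary}
\begin{proof}
Apply Theorem \ref{equi} with $b=1$ and $q=Q$. Here $\delta=n-\lambda$, so any two words agree in exactly $\lambda$ coordinates. The total number of agreements is $nP(M)$. Hence each coordinate divides the words into $Q$ classes of size $k$.
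\end{proof}

\begin{example}
Let $q=2$, $b=3$, $n=11t$ and $d=10t$. The bound \eqref{plotkin} gives $A_3(11t,10t,2)\leq26$. Here $P(25)=27$ and $P(26)=30$, and
$$11\cdot27\leq\binom{25}2=300,\qquad 11\cdot30>\binom{26}2=325.$$
So $A_3(11t,10t,2)=25$ for all large $t$. For symbol-pair codes, the same computation gives $A_2(5t,4t,2)=16$ for all large $t$, which attains \eqref{plotkin}.
\end{example}

\begin{remark}\label{sharp}
The condition on $d$ in Theorem \ref{main} cannot be weakened to $d>\theta n$. Let $q$ be a prime power, $b\geq2$ and $k\geq2$. Put $n=(Q^k-1)/(Q-1)$ and $d=Q^{k-1}=\theta n+1/Q$. The simplex code shows that $A_H(n,d,Q)=M^*(n,d)=Q^k$. A $b$-symbol code of this size would be equidistant, so its matrix of window agreements would be $dI+(n-d)\one\one\tr$, of rank $Q^k$. But each column of this matrix, viewed as a function of the codeword, is a sum of functions of single windows. Such functions span a space of dimension at most $1+n(q-1)q^{b-1}<Q^k$. Hence $A_b(n,d,q)<A_H(n,d,Q)$ for these parameters.

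The condition $q^b\geq3$ is also needed. For odd $t$, adding a parity check and applying Plotkin's binary bound gives $A_H(5t,3t,2)\leq4$, whereas the formula would give $6$.
\end{remark}

\begin{remark}
Outside the range of Theorem \ref{main}, the inequality \eqref{reduction} need not carry lower bounds over to the $b$-symbol metric. In particular, the Gilbert--Varshamov type bound stated in \cite[Corollary 4.10]{VPS} does not hold in general: for $d=1$ and $b\geq2$ it would give $q^{bn}$ words in $\Sigma^n$. We have not used it.
\end{remark}

\section*{Conclusion}
For fixed $q$ and $b$ with $q^b\geq3$, we have determined $A_b(n,d,q)$ whenever $d$ exceeds the Plotkin threshold $(1-q^{-b})n$ by at least $C(\ln n)^{45}$. In this range the overlap of the windows costs nothing, since $q$-ary $b$-symbol codes can be exactly as large as $q^b$-ary codes in the Hamming metric.

The proof is an existence proof, and we have not tried to optimize the exponent $45$. By Remark \ref{sharp}, some window above the threshold has to be excluded in general. It remains open whether a window of bounded width is enough, and whether optimal codes can be given explicitly throughout the range of Theorem \ref{main}.

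\end{document}
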